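\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sparse coding and autoencoders, one sample at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{sparse coding} the data are vectors $y=Ax$, where $A\in\R^{n\times h}$ is an incoherent dictionary and $x$ has at most $h^p$ nonzero entries. Rangamani et al.\ proved that if a ReLU \emph{autoencoder} has weights close to $A$, then the expected gradient of its squared loss is asymptotically negligible. Their proof expands a proxy for the expected gradient and finds a cancellation between its leading terms.

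We give a one-page proof that uses only the triangle inequality and one application of Hoeffding's inequality. It bounds the gradient at each sample, and so controls the expectation of the norm as well as the norm of the expectation. Like the original proof, it takes the nonzero entries of $x$ to be independent given the support. We show by an example that uncorrelated entries are not enough.
\end{abstract}

\section{Introduction}

A standard test of a learning method is to feed it data from a known generative model and ask how its loss behaves near the true parameters. In sparse coding, which goes back to Olshausen and Field \cite{OF}, the parameter is a dictionary $A$ and each sample is a combination of a few of its columns. Arora, Ge, Ma and Moitra \cite{AGMM} analyzed iterative algorithms for this model by first showing that thresholding finds the support of the code, and then computing the expected update.

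Rangamani et al.\ \cite{R} carried out an analysis of this kind for autoencoders with tied weights and one ReLU layer. Their main theorem \cite[Theorem 3.2]{R}, also presented in \cite[Chapter 4]{M}, says that all points near $A$ are asymptotically critical for the squared loss. To prove it they replace the gradient by a proxy, write the mean of the proxy as $\alpha_iW_i-\beta_iA_i+e_i$, estimate the many sums that make up $\alpha_i$, $\beta_i$ and $e_i$, and check that the leading terms of $\alpha_i$ and $\beta_i$ agree. Nguyen, Wong and Hegde \cite{NWH} likewise compute the mean of an approximate gradient, in order to prove convergence of normalized gradient descent. We know of no earlier proof of the theorem that avoids such a computation.

{\bf Our point is that the mean does not have to be computed. On all but a negligible set of samples, the gradient for unit $i$ is zero if $i$ is outside the support of the code, and is small otherwise because the sample is reconstructed well.} The cancellation found in \cite{R} already takes place in the residual $\hat y-y$ of each sample, so we never multiply the residual out.

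Our first step is that the hidden layer approximates the \emph{values} of the code, and not just its support. This is a form of the familiar stability of soft thresholding, and we do not claim it as new. Papyan, Romano and Elad \cite{PRE} prove such estimates for ReLU layers under coherence assumptions, and related bounds appear in \cite{KR,IJKM}. Our contribution is to see that this estimate yields the criticality theorem in a few lines. The only result we use without proof is Hoeffding's inequality.

\subsection{A motivating calculation with an orthonormal dictionary}

Suppose that $A$ is orthogonal, that the weights are $A^\top$, and that the code equals a constant $m$ on a uniformly random set $S$ of size $k$. A bias $\epsilon\in(0,m)$ lowers each active coordinate by $\epsilon$, so $\hat y-y=-(\epsilon/m)y$. By formula \eqref{eq:grad} below, the gradient for unit $i$ is $-\epsilon(2-\epsilon/m)y$ if $i\in S$, and zero otherwise. Its expected norm is therefore at most $(k/h)\cdot 2\epsilon m\sqrt k$. One factor is the chance that the unit is active, and the other is small when the bias is small. The general proof produces two factors with the same meanings.

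\section{The network and the generative model}\label{sec:model}

We use the setting of \cite{R}, writing $A,x$ for their $A^*,x^*$. The norm $\|\cdot\|$ is Euclidean. The autoencoder has a weight matrix $W\in\R^{h\times n}$, whose rows we view as column vectors $W_1,\dots,W_h$, and a bias $\epsilon$ common to all units. On input $y\in\R^n$, its hidden layer, residual and loss are
\[
r_j=\max\{0,\ip{W_j}{y}-\epsilon\},\qquad f=W^\top r-y,\qquad L=\tfrac12\|f\|^2 .
\]
Let $\theta_j$ be the derivative of the ReLU at $\ip{W_j}{y}-\epsilon$. At the kink, any fixed value in $[0,1]$ may be used. Since $f=\sum_j r_jW_j-y$, the chain rule gives
\begin{equation}\label{eq:grad}
g_i:=\frac{\partial L}{\partial W_i}=r_i\,f+\theta_i\,\ip{W_i}{f}\,y .
\end{equation}

\paragraph{The dictionary and the code.}
The input is $y=Ax$. The columns $A_1,\dots,A_h$ are unit vectors with $|\ip{A_j}{A_l}|\le h^{-\xi}$ for $j\ne l$. Put $k=h^p$, where $0<p<1$. To draw $x$, first draw a set $S\subseteq[h]$ with $|S|\le k$, from any distribution under which $\Pr[i\in S]$ is the same for all $i$. Summing over $i$ shows that
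\begin{equation}\label{eq:q}
\Pr[i\in S]=\E|S|/h\le k/h .
\end{equation}
Outside $S$ the code is zero. Given $S$, the entries $x_j$, $j\in S$, are independent, lie in $[a,b]\subset[0,\infty)$, and have mean $m_1>0$ and second moment $m_2$. The numbers $a,b,m_1,m_2$ may depend on $h$. The condition on $\Pr[i,j\in S]$ imposed in \cite{R} will not be needed.

One point of interpretation should be made explicit. Section 2 of \cite{R} calls the entries ``uncorrelated'', but the proof there uses independence: Section 4 factors a moment generating function, and Appendix B appeals to i.i.d.\ sampling. We adopt the hypothesis that the proof uses. Appendix~\ref{app} below shows that the theorem is false under the weaker reading.

\paragraph{The weights and the bias.}
Throughout, as in \cite{R},
\[
\|W_j-A_j\|\le\delta\ \text{ for all } j,\qquad \epsilon=2m_1k\eta,\quad\text{where }\ \eta:=\delta+h^{-\xi}.
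\]
We call a code \emph{light} if $\|x\|_1<2m_1k$. Equivalently, $\eta\|x\|_1<\epsilon$.

\section{Main Results}

\subsection{Approximation of the sparse code by the hidden layer}

\begin{theorem}\label{thm:code}
If $x$ is light, then
\[
0\le r_j\le x_j\quad\text{and}\quad x_j-r_j\le2\epsilon\quad\text{for all } j,
\qquad\text{and}\qquad r_j=\theta_j=0\quad\text{for } j\notin S .
\]
The probability that $x$ is not light is at most $\tau:=\exp\big(-2km_1^2/(b-a)^2\big)$, read as $0$ if $a=b$.
\end{theorem}

If $a>2\epsilon$, it follows that $r$ and $x$ have the same support whenever $x$ is light. We will not need this. An active coordinate that the layer misses is at most $2\epsilon$, and so does no harm.

\subsection{Asymptotic criticality near the dictionary}

\begin{theorem}\label{thm:main} ({\bf The Main Theorem})
Let $p,\nu,\xi$ be fixed, with $p<\nu^2$ and $p+\nu^2<\xi$. Suppose that $\delta=O(h^{-p-\nu^2})$, that $a=\Omega(bh^{-\nu^2})$, and that $\exp\big(h^pm_1^2/(2(b-a)^2)\big)$ grows faster than every power of $h$. Then, uniformly in $i$ and $W$,
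\[
\bigg\|\E\bigg[\frac{\partial L}{\partial W_i}\bigg]\bigg\|
\le\E\bigg\|\frac{\partial L}{\partial W_i}\bigg\|
=O\bigg(h^{p-\nu^2}\cdot\frac{m_1^2}{h^{1-p}}\bigg)
=o\bigg(\frac{\max\{m_1^2,m_2\}}{h^{1-p}}\bigg).
\]
\end{theorem}

The comparison of the first and last expressions is Theorem 3.2 of \cite{R}. The hypotheses are theirs, except that we omit $p<1/2$.

\paragraph{Roadmap.}
Section~\ref{sec:code} proves Theorem~\ref{thm:code}. Section~\ref{sec:main} bounds the gradient at a light code and deduces Theorem~\ref{thm:main}. These two sections contain the entire proof. The appendix concerns only the role of independence.

\section{The Hidden Layer Approximates the Code (Proof of Theorem \ref{thm:code})}\label{sec:code}

\begin{proof}[Proof of Theorem~\ref{thm:code}]
The $(j,l)$ entry of $WA$ is $\ip{A_j}{A_l}+\ip{W_j-A_j}{A_l}$. Hence every entry of $WA-I$ has absolute value at most $\eta$, and
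\begin{equation}\label{eq:id}
\|WAv-v\|_\infty\le\eta\|v\|_1\qquad\text{for all } v\in\R^h .
\end{equation}
For a light code, taking $v=x$ gives $|\ip{W_j}{y}-x_j|<\epsilon$, that is,
\[
x_j-2\epsilon<\ip{W_j}{y}-\epsilon<x_j .
\]
As $x_j\ge0$, taking the positive part gives the bounds on $r_j$. For $j\notin S$ the middle expression is negative, so $r_j=\theta_j=0$.

Hoeffding's inequality \cite[Theorem 2]{H} states that a sum of $N$ independent variables with values in $[a,b]$ exceeds its mean by $t>0$ or more with probability at most $\exp(-2t^2/(N(b-a)^2))$. Given $S$, the norm $\|x\|_1$ is such a sum, with $N\le k$ and mean at most $m_1k$. Taking $t=m_1k$ gives the bound $\tau$.
\end{proof}

\section{The Gradient Is Small at Every Light Code (Proof of Theorem \ref{thm:main})}\label{sec:main}

In this section we assume $k\eta\le1$. This holds for large $h$, because the hypotheses of Theorem~\ref{thm:main} give $\eta=O(h^{-p-\nu^2})$. In particular $\|W_j\|\le1+\delta\le2$ for all $j$.

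\begin{lemma}\label{lem}
If $x$ is light, then $\|g_i\|\le3k\epsilon\,(x_i+4m_1)\,\one_{i\in S}$.
\end{lemma}

\begin{proof}
We use Theorem~\ref{thm:code}. If $i\notin S$, then $r_i=\theta_i=0$ and so $g_i=0$. Otherwise, split the residual as
\[
f=u+Av,\qquad u=\sum_jr_j(W_j-A_j),\qquad v=r-x .
\]
Since $0\le r_j\le x_j$, we have $\|u\|\le\delta\|x\|_1\le\epsilon$. The vector $v$ is supported in $S$ and its entries have absolute value at most $2\epsilon$, so $\|v\|_1\le2k\epsilon$. The triangle inequality and \eqref{eq:id} now give
\[
\|f\|\le\|u\|+\|v\|_1\le3k\epsilon,
\qquad
|\ip{W_i}{f}|\le2\|u\|+|v_i|+\eta\|v\|_1\le6\epsilon .
\]
Substitute these in \eqref{eq:grad}, together with $r_i\le x_i$ and $\|y\|\le\|x\|_1\le2m_1k$. The result is $\|g_i\|\le3k\epsilon x_i+12k\epsilon m_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem} and \eqref{eq:q}, the light codes contribute at most $3k\epsilon\cdot5m_1\cdot k/h=30m_1^2k^3\eta/h$ to $\E\|g_i\|$.

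For the remaining codes a crude bound is enough. We always have $\|y\|\le kb$, hence $r_j\le2kb$ for all $j$, hence $\|f\|\le4hkb+kb\le5hkb$. By \eqref{eq:grad}, $\|g_i\|\le4kb\|f\|\le20hk^2b^2$. These codes have probability at most $\tau$, so
\begin{equation}\label{eq:final}
\E\|g_i\|\le\frac{m_1^2k}{h}\Big(30\,k^2\eta+20\,h^2k\,(b/m_1)^2\,\tau\Big).
\end{equation}
The first term in the bracket is $O(h^{p-\nu^2})$. The second decays faster than every power of $h$, because $\tau$ does and $b/m_1\le b/a=O(h^{\nu^2})$. Since $k/h=h^{p-1}$ and $p<\nu^2$, the theorem follows.
\end{proof}

\section{Conclusion}

{\bf The criticality theorem of \cite{R} follows from two facts about a typical sample: its residual is small, and a unit outside its support is silent.} The argument also gives the explicit estimate \eqref{eq:final}, valid whenever $k\eta\le1$.

Independence entered only through the probability that a code is not light, and any bound on that probability can replace $\tau$ in \eqref{eq:final}. For instance, if $b<2m_1$ then every code is light, and Theorem~\ref{thm:main} holds however the entries depend on one another. This covers entries uniform on $[1,10]$, the law used in the simulations of \cite{R}.

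Our proof says nothing about the direction of the gradient. Convergence results such as those of \cite{AGMM,NWH} need that information, and the expansion in \cite{R} remains of interest for that purpose. It would be useful to know whether descent can also be established one sample at a time.

\appendix
\section*{Appendix}
\section{Uncorrelated entries are not enough}\label{app}

We construct instances that satisfy the hypotheses of \cite[Theorem 3.2]{R}, with entries that are uncorrelated given $S$, for which $\|\E g_i\|\to\infty$. Let $k\ge4$ run through the powers of $2$, and put
\[
h=k^{12},\qquad p=\tfrac1{12},\qquad\nu^2=\tfrac18,\qquad\xi=\tfrac14,\qquad\delta=1/h .
\]
Then $p<\min\{\frac12,\nu^2\}$, $p+\nu^2<\xi$ and $k\eta\le1$.

\paragraph{The dictionary.}
We add a common direction to DeVore's matrices \cite{D}. Let $q=k^4$, and index the $h=q^3$ columns by the polynomials of degree at most $2$ over $\mathbb F_q$. Let $B_j\in\R^{q^2}$ be the indicator of the graph of the $j$th polynomial, scaled to unit length. Two distinct graphs share at most two points, so $0\le\ip{B_j}{B_l}\le2/q$ for $j\ne l$. With $\rho=k^{-3}/2$, set
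\[
A_j=\big(\sqrt{1-\rho}\,B_j,\ \sqrt\rho\,\big)\in\R^{q^2+1},\qquad W=A^\top .
\]
The dictionary is overcomplete and has unit columns. For $j\ne l$ we have $\rho\le\ip{A_j}{A_l}\le\rho+2/q\le h^{-\xi}$.

\paragraph{The code.}
Let $S$ be a uniformly random set of size $k$. With probability $\pi=1/(144(k-1))$, set all entries in $S$ equal to $14$. Otherwise set a uniformly random half of them equal to $1$ and the rest equal to $3$. Given $S$, for distinct $j,l\in S$,
\[
\E[x_j-2]=12\pi,\qquad
\E[(x_j-2)(x_l-2)]=144\pi-\frac{1-\pi}{k-1}=\frac{\pi}{k-1}=(12\pi)^2 .
\]
So the entries are uncorrelated. Here $a=1$, $b=14$ and $m_1=2+12\pi$, so the hypotheses on these parameters hold, $m_2$ is bounded, and $\epsilon=2m_1k(k^{-3}+k^{-12})\le6k^{-2}$.

\paragraph{The gradient.}
When the entries are $1$ and $3$, we have $\|x\|_1=2k$ and the code is light. Lemma~\ref{lem}, which is deterministic, gives $\|g_i\|=O(1/k)$.

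When the entries are all $14$, every $j\in[h]$ satisfies $\ip{A_j}{y}\ge14k\rho=7k^{-2}$. Thus every unit fires, with $r_j\ge k^{-2}$ and $\theta_j=1$. It follows that
\[
\ip{A_i}{f}\ge h\rho k^{-2}-\|y\|\ge\tfrac12k^7-14k>0,
\]
and by \eqref{eq:grad},
\[
\ip{A_i}{g_i}=\big(r_i+\ip{A_i}{y}\big)\ip{A_i}{f}\ge8k^{-2}\big(\tfrac12k^7-14k\big).
\]
This case has probability $\pi=\Theta(1/k)$. Combining the two cases,
\[
\|\E g_i\|\ge\E\ip{A_i}{g_i}=\Omega(k^4)=\Omega(h^{1/3}),
\]
whereas the conclusion of the theorem would require $\|\E g_i\|=o(h^{-11/12})$.

\end{document}
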